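# Sharp Thresholds for Posterior Consistency of the Silverman $g$-prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The Silverman $g$-prior turns the choice of support vectors in kernel regression into a Bayesian model choice problem. Its Bayes factors are known to be consistent one at a time. We determine when the posterior over all $2^n$ models concentrates on the true one. For smooth kernels, random inputs in $\mathbb R^d$ and model priors that give at least polynomially small mass to the true size, we obtain a necessary and sufficient condition. It requires the smallest coefficient to dominate $n^{1/d-1/2}$, which no procedure can improve. Fixed nonzero coefficients therefore allow exact recovery only if $d\ge3$. For Bernoulli model priors and the Gaussian kernel we locate a second threshold, with its exact constant. Under the uniform model prior, every polynomial choice of $g$ is inconsistent.

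## 1 Introduction

Sparse kernel regression fits observations $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$, by an expansion
$$u+\sum_{j\in\gamma}\beta_jK(\cdot,x_j),$$
where $\gamma\subseteq\{1,\dots,n\}$ indexes the $n_\gamma$ support vectors. Write $\mathbf K$ for the kernel matrix, $\mathbf K_\gamma$ for its columns in $\gamma$, and $\mathbf K_{\gamma\gamma}$ for the corresponding principal submatrix. Penalizing the norm of the reproducing kernel Hilbert space (RKHS) amounts to a Gaussian prior on the coefficients with precision proportional to $g\mathbf K_{\gamma\gamma}$. This prior goes back to Silverman [14], and it underlies the methods of [19].

Zhang, Jordan and Yeung [20] named it the Silverman $g$-prior. Building on [5], they proved that the Bayes factor of any fixed wrong model against a non-null true model tends to zero. Their condition on $g$ allows $g=1/n$.

This gives posterior consistency for a fixed finite list of models. In kernel regression, however, each observation supplies a new candidate support vector, and pairwise consistency need not survive summation over a growing list [9, 12]. General results for growing lists, such as [2, 10, 13, 18], rely on sparse eigenvalue or compatibility conditions. These are ill suited to smooth kernels, because nearby inputs give almost dependent columns. For every $r$ there is a fixed $k$ such that the smallest $k$-sparse eigenvalue of $\mathbf K'\mathbf K/n$ is $O(n^{-r})$. The theory for relevance vector machines in [4] concerns contraction rather than selection.

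We analyze the full posterior for smooth kernels and random inputs, with no eigenvalue condition on the design. We give necessary and sufficient conditions for consistency, covering the null model as well. They show that the pairwise theorem of [20] does not extend to the full model space under its original condition on $g$, and they identify what must replace that condition.

## 2 Main Results

Model $\mathcal M_\gamma$ is
$$\mathbf y=u\mathbf 1+\mathbf K_\gamma\boldsymbol\beta_\gamma+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N(0,\sigma^2\mathbf I),\qquad \boldsymbol\beta_\gamma\mid\sigma\sim N\big(0,\sigma^2(g\mathbf K_{\gamma\gamma})^{-1}\big),$$
with $p(u,\sigma^2)\propto1/\sigma^2$. We do not require $\mathbf K$ to be centered. A model of size $k$ has prior probability $\pi(\gamma)=\pi_k/\binom nk$, where the size distribution $(\pi_k)$ may depend on $n$.

The inputs are independent draws from a law $P$ with bounded density on a closed cube $\mathcal X\subset\mathbb R^d$. The density may vanish on part of the cube. The kernel is positive semidefinite and $C^\infty$ on a neighborhood of $\mathcal X$, with $K(x,x)\le1$. We assume that
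$$1\ \text{ and }\ \partial_z^\alpha K(\cdot,z)\quad(z\in\mathcal X,\ \alpha\in\mathbb N_0^d)\quad\text{are linearly independent in }L^2(P).\tag{1}$$
This is a form of the strong identifiability used for mixtures [3, 7].

Condition (1) holds for every such $P$ when $K$ is Gaussian or an inverse multiquadric. Indeed, a finite linear relation extends to $\mathbb R^d$ by analyticity. Its constant term vanishes by decay at infinity, and its other coefficients vanish because the spectral density is positive.

The data come from $\mathcal M_\nu$ with $\nu=\{1,\dots,s\}$. Here $s\ge0$, $u$ and $\sigma$ are fixed. The nonzero coefficients $\beta_1,\dots,\beta_s$ are deterministic and bounded, and may depend on $n$. Put
$$b=\min_{j\le s}|\beta_j|/\sigma\quad(b=\infty\text{ if }s=0),\qquad\Lambda=n/g,\qquad\lambda=\ln\Lambda .$$
Throughout we assume
$$g\le1,\qquad \lambda=O(\ln n)\quad\big(\text{for the Gaussian kernel, only }\lambda=O(n^{1/d})\big).\tag{2}$$
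The posterior is *consistent* if $p(\mathcal M_\nu\mid\mathbf y)\to1$ in probability under the joint law of inputs and responses.

### 2.1 General Priors on the Model Size

**Theorem 1** *Suppose that $\ln(1/\pi_s)=O(\lambda)$. The posterior is consistent if and only if both*
$$n^{1/2-1/d}\,b\to\infty\tag{3}$$
*and*
$$\pi_k/\pi_s=o\big(\Lambda^{(k-s)/2}\big)\quad\text{for every fixed }k>s.\tag{4}$$
*If (3) fails, no selection rule has error probability tending to zero uniformly over the indices of the $s$ true support vectors.*

For example, $\pi_k=1/(n+1)$ satisfies (4) for every $g$ in (2), including $g=1$. This posterior finds the true model whenever any procedure can. With fixed coefficients and $s\ge1$, condition (3) says exactly that $d\ge3$.

By contrast, give equal weight to all models of size at most some fixed $\bar k>s$. Then (4) becomes $ng\to0$, so $g=1/n$ fails even for models of bounded size.

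For priors on bounded sizes, the proof allows the bound on $\lambda$ in (2) to be replaced by $\lambda=o(nb^2)$. With fixed coefficients, this covers every rate of decay of $g$ allowed in [20].

### 2.2 Bernoulli and Uniform Model Priors

Let $\pi(\gamma)\propto\rho^{n_\gamma}$, where $0<\rho\le1$ and $\ln(1/\rho)=O(\lambda)$. The uniform prior is $\rho=1$. Now $\pi_s$ can be exponentially small, and large models create an obstruction that (4) does not detect. Define
$$\Psi=\frac{\lambda^{d+1}}{2\,(d+1)!\,(\ln\lambda)^d}.$$

**Theorem 2** *(a) If $n\rho\ge\Lambda^\kappa$ for some fixed $\kappa>0$, then $p(\mathcal M_\nu\mid\mathbf y)\to0$.*

*(b) Let $K$ be a Gaussian kernel of fixed bandwidth.*

- *If $\liminf n\ln(1+\rho)/\Psi>1$, then $p(\mathcal M_\nu\mid\mathbf y)\to0$.*
- *If $\limsup n\ln(1+\rho)/\Psi<1$, the posterior is consistent if and only if (3) holds.*

The threshold depends neither on the bandwidth nor on $P$. For constant $g$, the order of $\Psi$ is the known order of the maximal information gain of the Gaussian kernel; see [8].

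Theorems 1 and 2 settle all power-law choices. Take fixed coefficients, $s\ge1$, $g=n^{-a_1}$ and $\rho=n^{-a_2}$ with $a_1,a_2\ge0$. Then the posterior is consistent exactly when $d\ge3$ and $a_2\ge1$, whatever $a_1$ is.

For the uniform prior and the Gaussian kernel, the transition occurs at
$$\ln\frac1g\sim\left(\frac{2\ln2\,(d+1)!}{(d+1)^d}\;n(\ln n)^d\right)^{1/(d+1)}.$$

### 2.3 Localization, BIC and the Conjugate Prior

When (3) fails, the posterior can still find the number of support vectors and their approximate positions.

**Theorem 3** *Let $d\ge2$, $s\ge1$ and $nb^2/\lambda\to\infty$. Suppose either that $\ln(1/\pi_s)=O(\lambda)$ and (4) holds, or that the kernel and prior are as in the second case of Theorem 2(b). Let $A_n\to\infty$. Then the posterior mass of the following event tends to one in probability: $n_\gamma=s$, and each $x_j$, $j\in\nu$, is within $A_n\sigma/(\sqrt n|\beta_j|)$ of a selected input.*

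The ratio limit in [20] between Bayes factors and BIC also sharpens to a uniform additive bound. Let $\mathrm{BF}_{\gamma\nu}$ be the Bayes factor of $\mathcal M_\gamma$ against $\mathcal M_\nu$, and let $\mathrm{RSS}_\gamma$ be the least-squares residual sum of squares.

**Theorem 4** *For every fixed $k$,*
$$\max_{n_\gamma\le k}\left|\ln\mathrm{BF}_{\gamma\nu}-\frac n2\ln\frac{\mathrm{RSS}_\nu}{\mathrm{RSS}_\gamma}-\frac{s-n_\gamma}2\ln\frac ng\right|=O_P(1).$$

**Corollary** *Whenever Theorem 1 or 2 gives consistency, it also holds under a fixed conjugate normal–inverse-gamma prior on $(u,\sigma^2)$.*

## 3 Proofs

By scaling, take the true $\sigma$ to be $1$. The positive constants $c,C$ may change from line to line. A statement holds *w.h.p.* if, for each $\varepsilon>0$, its constants can be chosen so that it has probability at least $1-\varepsilon$ for all large $n$.

For a function $f$, let $\|f\|$ be its RKHS norm, $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$, and $\mathrm{Var}_nf$ its empirical variance. Put $f_0=\sum_{j\le s}\beta_jK(\cdot,x_j)$. Let $\Pi_\gamma$ be the orthogonal projection onto $V_\gamma=\mathrm{span}\{K(\cdot,x_i):i\in\gamma\}$.

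By (1), all $\mathbf K_{\gamma\gamma}$ are almost surely invertible. The matrix $\mathbf G_\gamma=\mathbf K_\gamma\mathbf K_{\gamma\gamma}^{-1}\mathbf K_\gamma'$ is the Gram matrix of the functions $\Pi_\gamma K(\cdot,x_i)$. It therefore increases with $\gamma$, and $\mathbf G_\gamma\preceq\mathbf K\preceq n\mathbf I$.

Let $\mathbf J=\mathbf I-\mathbf 1\mathbf 1'/n$. The nonzero eigenvalues of $\mathbf G_\gamma/n$ and $\mathbf J\mathbf G_\gamma\mathbf J/n$ are those of the forms $\|f\|_n^2$ and $\mathrm{Var}_nf$ on $V_\gamma$. Integrating out the parameters gives
$$\mathrm{BF}_{\gamma\nu}=\left(\frac{|\mathbf Q_\nu|}{|\mathbf Q_\gamma|}\right)^{1/2}\left(\frac{R_\nu}{R_\gamma}\right)^{(n-1)/2},\tag{5}$$
where
$$\mathbf Q_\gamma=\mathbf I+\mathbf J\mathbf G_\gamma\mathbf J/g,\qquad R_\gamma=\min_{a\in\mathbb R,\,f\in V_\gamma}\Big\{\sum_i(y_i-a-f(x_i))^2+g\|f\|^2\Big\}.$$

Lemmas 1–3 treat models of bounded size, and Lemmas 4–6 treat the rest. The first lemma shows that collinearity disappears when expansions are measured in the RKHS norm. It combines compactness, as in [3, 7], with moment comparison by interpolation, as in [17].

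**Lemma 1** *Fix $k$ and consider all $f=\sum_{i\le k}a_iK(\cdot,z_i)$ with $z_i\in\mathcal X$.*

*(i) For smooth $\varphi$, we have $|\sum_ia_i\varphi(z_i)|\le C\|\varphi\|_{C^{dk}(\mathcal X)}\|f\|$.*

*(ii) With probability tending to one, $\mathrm{Var}_nf\ge c\|f\|^2$ for all such $f$.*

**Proof** Let $\mu=\sum a_i\delta_{z_i}$ and $[\mu]=\max\{|\mu(x^\alpha)|:\alpha\in\{0,\dots,k-1\}^d\}$. The atoms lie in a product grid with at most $k$ nodes per axis. The tensor Newton interpolant of $\varphi$ on this grid has degree below $k$ in each variable. Its coefficients are $O(\|\varphi\|_{C^{dk}})$, since divided differences are bounded by derivatives. Hence
$$|\mu(\varphi)|\le C[\mu]\,\|\varphi\|_{C^{dk}}.\tag{6}$$
Taking $\varphi=\partial_x^\alpha K(x,\cdot)$ gives $\|f\|_{C^{dk}}\le C[\mu]$. Taking $\varphi=f$ then gives $\|f\|^2=\mu(f)\le C[\mu]^2$.

We claim that $\mathrm{Var}_Pf\ge c[\mu]^2$. Otherwise there are $\mu_t$ with $[\mu_t]=1$ whose expansions $f_t$ have variance tending to zero. By (6), along a subsequence the atoms converge and $\mu_t$ converges weak-* in the dual of $C^{dk}(\mathcal X)$. The limit $\mu$ has $[\mu]=1$ and finite support, so it is a nontrivial finite combination of derivatives of point masses. The $f_t$ converge boundedly and pointwise to $x\mapsto\mu(K(x,\cdot))$. This function has variance zero, contradicting (1).

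Since $\mathrm{Var}_Pf\le\sup f^2\le\|f\|^2$, the three quantities $[\mu]^2$, $\|f\|^2$ and $\mathrm{Var}_Pf$ are comparable. With (6), this proves (i). For (ii), apply the Hilbert space law of large numbers to $K(\cdot,x_i)$ and its tensor square. This gives $\sup_{\|f\|\le1}|\mathrm{Var}_nf-\mathrm{Var}_Pf|\to0$. ∎

Put $D_\gamma=\sqrt n\,\|f_0-\Pi_\gamma f_0\|$.

**Lemma 2** *Fix $k\ge s$. W.h.p., simultaneously for all $n_\gamma\le k$,*
$$c\,e^{-CD_\gamma^2}\le\Lambda^{(n_\gamma-s)/2}\,\mathrm{BF}_{\gamma\nu}\le C\,e^{-cD_\gamma^2}.$$

**Proof** Lemma 1(ii) gives $|\mathbf Q_\gamma|\asymp\Lambda^{n_\gamma}$. Let $R_*=\|\mathbf J\boldsymbol\epsilon\|^2$ and $W=n^{-1/2}\sum_i(\mathbf J\boldsymbol\epsilon)_iK(\cdot,x_i)$. Then $\mathbb E\|W\|^2\le1$, so w.h.p. $\|W\|\le C$ and $n/2\le R_*\le2n$. For $f\in V_\gamma$ and $h=f_0-f$,
$$\min_a\sum_i(y_i-a-f(x_i))^2=R_*+2\sqrt n\langle W,h\rangle+n\mathrm{Var}_nh.$$
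Apply Lemma 1(ii) with $k+s$ atoms for a lower bound, and take $f=\Pi_\gamma f_0$ for an upper bound. This yields
$$R_*+cD_\gamma^2-C\le\mathrm{RSS}_\gamma\le R_\gamma\le R_*+CD_\gamma^2+C.\tag{7}$$
As $D_\gamma^2\le Cn$, the quantity $(n-1)\ln(R_\gamma/R_*)$ lies between $cD_\gamma^2-C$ and $CD_\gamma^2+C$. Now use (5) and $D_\nu=0$. ∎

A missing support vector can be imitated by one neighbor or by a combination of several. The next lemma bounds all such imitations. Put
$$r_j=\frac1{\sqrt n\,|\beta_j|},\qquad Z=\prod_{j\le s}(1+nr_j^d).$$

**Lemma 3** *Let $d\ge2$ or $s=0$, and fix $k$ and $c_0>0$.*

*(i) The sum $\sum_{n_\gamma=k,\,\gamma\ne\nu}e^{-c_0D_\gamma^2}$ is $O_P(n^{k-s}Z)$ if $k>s$, and $O_P(Z-1)$ if $k=s$.*

*(ii) W.h.p., $D_\gamma\ge c\sqrt n\,b$ whenever $n_\gamma<s$. Also, for any $A>0$, $D_\gamma\ge c\min(A,\sqrt n\,b)$ whenever $n_\gamma=s$ and some $x_j$, $j\in\nu$, has no selected input within distance $Ar_j$.*

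**Proof** The case $s=0$ is trivial. Otherwise condition on $x_1,\dots,x_s$. W.h.p. the balls $B_j$ of a small constant radius $r<1$ around these points are disjoint.

For $j\in\nu\setminus\gamma$, list the vectors $x_i-x_j$ with $i\in\gamma$ and $x_i\in B_j$ as $z_1,\dots,z_l$, in order of increasing length. Set $\omega_j=1$ if $l=0$ and $\omega_j=|z_1|$ if $l=1$. If $l\ge2$, let $\theta$ be the angle between $z_1$ and $z_2$, and set
$$\omega_j=|z_1|(\sin\theta)^{1/4}\prod_{i=2}^l|z_i|^{1-1/(4l)}.$$
We claim that
$$D_\gamma\ge c\,\omega_j/r_j.\tag{8}$$

For each $i\in(\gamma\cup\nu)\setminus\{j\}$, take the affine function with unit gradient that vanishes at $x_i$ and equals $|x_i-x_j|$ at $x_j$. Let $\varphi$ be the product of these functions. Lemma 1(i), applied to $f_0-\Pi_\gamma f_0$, gives $|\beta_j\varphi(x_j)|\le CD_\gamma/\sqrt n$. Thus
$$r_jD_\gamma\ge c\prod_{i\le l}|z_i|,$$
which proves (8) for $l\le1$.

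For $l\ge2$, replace the factors of the two nearest points by one affine function with unit gradient that vanishes on the line through them. Its value at $x_j$ can be taken to be the distance to that line, namely $|z_1||z_2|\sin\theta/|z_1-z_2|\ge|z_1|\sin\theta/2$. So also
$$r_jD_\gamma\ge c\,|z_1|\sin\theta\prod_{i\ge3}|z_i|.$$
Take the geometric mean of the two bounds with weights $3/4$ and $1/4$. Since $|z_2|^{-1/4}\ge\prod_{i=2}^l|z_i|^{-1/(4l)}$, we obtain (8).

For $l\ge1$, the set of configurations with $\omega_j\le t$ has Lebesgue measure at most $Ct^d$. This is clear for $l=1$. For $l\ge2$, fix the ordering and integrate over $|z_1|$ in polar coordinates. What remains is at most
$$Ct^d(\sin\theta)^{-d/4}\prod_{i\ge2}|z_i|^{-d+d/(4l)},$$
which is integrable because $d/4<d-1$. Consequently the integral of $\exp(-c\omega_j^2/r_j^2)$ over configurations is at most $Cr_j^d$. For $l=0$ we likewise have $e^{-c/r_j^2}\le Cr_j^d$.

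By (8), $D_\gamma^2\ge c\sum_{j\in\nu\setminus\gamma}\omega_j^2/r_j^2$. Sum over the boundedly many assignments of the points of $\gamma\setminus\nu$ to the balls or to their complement. Independence and the density bound give
$$\mathbb E\big[e^{-c_0D_\gamma^2}\mid x_1,\dots,x_s\big]\le C\prod_{j\in\nu\setminus\gamma}r_j^d.$$
At most $n^{k-s+m}$ models of size $k$ omit exactly a given set of $m$ true indices. Summing over the omitted sets and applying Markov's inequality proves (i).

If some $B_j$ contains no selected input, then (8) gives $D_\gamma\ge c\sqrt n\,b$. This must happen when $n_\gamma<s$. If $n_\gamma=s$ and it does not happen, every ball contains exactly one selected input, and (8) with $l=1$ completes (ii). ∎

For the Gaussian kernel, rescale so that $K(x,z)=e^{-|x-z|^2/2}$ and let $R=\max_{\mathcal X}|x|$. The functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of the RKHS [15]. Those with $|\alpha|\le m$ span a space $\mathcal H_m$ of dimension $N_m=\binom{m+d}d$. By Cauchy–Schwarz,
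$$\sup_{\mathcal X}|f|\le t_m\|f\|\quad\text{for }f\perp\mathcal H_m,\qquad t_m^2=\frac{R^{2m+2}}{(m+1)!}.\tag{9}$$
Put $m_*=\lambda/\ln\lambda$.

**Lemma 4** *Uniformly in the inputs, $\ln|\mathbf I+\mathbf K/g|=O(\Lambda^\kappa)$ for every $\kappa>0$. For the Gaussian kernel, $\ln|\mathbf I+\mathbf K/g|\le(2+o(1))\Psi$. Under (2), there is a deterministic sequence $M\ge1$ with*
$$\mathrm{tr}\,\mathbf K(\mathbf K+g\mathbf I)^{-1}=o(M),\qquad M=o(n),\qquad\ln M=o(\lambda).$$

**Proof** If $\sup|f|\le t\|f\|$ on a subspace of codimension $j$, then the $(j+1)$th eigenvalue of $\mathbf K$ is at most $nt^2$.

The RKHS unit ball is bounded in $C^r(\mathcal X)$ for every $r$. Requiring all derivatives of order below $r$ to vanish on a grid of mesh $h$ imposes $O(h^{-d})$ conditions and gives $t=O(h^r)$. So the $j$th eigenvalue is $O(nj^{-2r/d})$. For $2r>d$, the log-determinant is therefore $O(\Lambda^{d/(2r)})$.

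The log-determinant dominates the trace in the statement. If $\lambda=O(\ln n)$, we can thus take $M=(1+\sup\ln|\mathbf I+\mathbf K/g|)\ln n$, with the supremum over all inputs.

For the Gaussian kernel, (9) gives
$$\ln|\mathbf I+\mathbf K/g|\le\sum_{m\ge0}\binom{m+d-1}{d-1}\ln\Big(1+\frac{\Lambda R^{2m}}{m!}\Big).$$
By Stirling's formula, $\ln(\Lambda R^{2m}/m!)=(1-m/m_*+o(1))\lambda$ uniformly for $m\le\lceil2m_*\rceil$. The later terms sum to $o(1)$. Hence the sum is
$$(1+o(1))\frac{\lambda m_*^d}{(d-1)!}\int_0^1t^{d-1}(1-t)\,dt=(2+o(1))\Psi.$$
The same split shows that the trace is $O(m_*^d)$, so $M=m_*^d\sqrt{\ln\lambda}$ works. ∎

Define $\Delta_\gamma=|\mathbf I+\mathbf G_\gamma/(Mg)|$. The next lemma shows that overfitting the noise essentially replaces $g$ by $Mg$, whatever the size of the model. Changing measure on a test event is the usual device of posterior asymptotics [6].

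**Lemma 5** *There is an event $\mathcal G$, holding w.h.p., such that for every $\gamma$,*
$$\mathbb E[\mathrm{BF}_{\gamma\nu}1_{\mathcal G}\mid x_1,\dots,x_n]\le C\Lambda^{s+1}\Delta_\gamma^{-1/2}.$$

**Proof** Condition on the inputs and let $n_0=n-1-s$. Choose $\mathbf U$ with $n_0$ orthonormal columns orthogonal to $\mathbf 1$ and to $\mathbf K_\nu$. Put
$$\mathbf z=\mathbf U'\mathbf y\sim N(0,\mathbf I),\qquad \mathbf A=\mathbf U'\mathbf Q_\gamma\mathbf U=\mathbf I+\mathbf U'\mathbf G_\gamma\mathbf U/g.$$
Interlacing gives $|\mathbf Q_\gamma|\ge|\mathbf A|$. Projecting the residual in the definition of $R_\gamma$ gives $R_\gamma\ge\mathbf z'\mathbf A^{-1}\mathbf z$.

Let $\mathcal G$ be the event that $\|\mathbf z\|^2\ge n/2$, that $R_\nu\le\|\mathbf z\|^2+C$, and that
$$\mathbf z'(\mathbf I-\mathbf A^{-1})\mathbf z\le(M/n_0)\|\mathbf z\|^2\quad\text{for all }\gamma.\tag{10}$$
The first two requirements hold w.h.p., because $R_\nu\le\|\boldsymbol\epsilon\|^2+g\|f_0\|^2$ and $\|\boldsymbol\epsilon\|^2-\|\mathbf z\|^2\sim\chi^2_{s+1}$. By monotonicity, (10) need only be checked for the full model. There $\mathbf z'(\mathbf I-\mathbf A^{-1})\mathbf z/\|\mathbf z\|^2$ has mean $\mathrm{tr}(\mathbf I-\mathbf A^{-1})/n_0=o(M/n_0)$, so Markov's inequality applies.

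For large $n$ we have $M\le n_0/2$. On $\mathcal G$, formula (5) and $|\mathbf Q_\nu|\le(1+\Lambda)^s$ then give
$$\mathrm{BF}_{\gamma\nu}\le C\Lambda^{s/2}\ell(\mathbf z),\qquad\ell(\mathbf z)=|\mathbf A|^{-1/2}\Big(\frac{\mathbf z'\mathbf z}{\mathbf z'\mathbf A^{-1}\mathbf z}\Big)^{n_0/2}.$$
The function $\ell$ is the density of the direction of an $N(0,\mathbf A)$ vector relative to the uniform law on the sphere [16]. Since (10) is scale invariant, $\mathbb E[\ell1_{\mathcal G}]$ is at most the probability that $\mathbf A^{1/2}\mathbf w$ satisfies the inequality in (10), where $\mathbf w\sim N(0,\mathbf I)$.

That inequality implies $\mathbf w'(\mathbf A-\mathbf I)\mathbf w\le(2M/n_0)\|\mathbf w\|^2$. Its probability is therefore at most
$$\mathbb E\exp\Big(\frac{\|\mathbf w\|^2}{n_0}-\frac{\mathbf w'(\mathbf A-\mathbf I)\mathbf w}{2M}\Big)\le\Big(1-\frac2{n_0}\Big)^{-n_0/2}\Big|\mathbf I+\frac{\mathbf A-\mathbf I}M\Big|^{-1/2}.$$
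By interlacing, the last determinant is at least $\Delta_\gamma(1+\Lambda)^{-s-1}$. ∎

The sharp constant requires a lower-tail bound for $\Delta_\gamma$ that can be summed over exponentially many models.

**Lemma 6** *For the Gaussian kernel there is an event $\mathcal E$, determined by the inputs and of probability tending to one, with the following property. Fix $a>0$. For large $n$, let $1\le m\le m_*$ be an integer and let $\gamma$ be a fixed index set of size $k\ge2N_m$. On $\mathcal E$, outside an event of probability at most $\lambda^{-ak/3}$,*
$$\ln\Delta_\gamma\ge N_m\Big[(1-o(1))\lambda-\Big(2a+\frac d{d+1}\Big)m\ln\lambda\Big].$$
*The $o(1)$ is deterministic and uniform in $m$ and $\gamma$.*

**Proof** Let $[q]$ be the Euclidean norm of the coefficients of a polynomial $q$ of degree at most $m$. The Remez inequality of [1] states that
$$\sup_{\mathcal X}|q|\le(4d\,\mathrm{vol}\,\mathcal X/\mathrm{vol}\,E)^m\sup_E|q|$$
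for measurable $E\subseteq\mathcal X$ of positive volume. Expansion in product Chebyshev polynomials gives $[q]\le C^m\sup_{\mathcal X}|q|$. Thus for all $m\ge1$, $q\neq0$ and $\eta>0$,
$$P\{x:|q(x)|\le\eta^m[q]\}\le C\eta.\tag{11}$$
Write the projection of $f$ onto $\mathcal H_m$ as $e^{-|x|^2/2}q_m(f)$.

*Step 1: the observation points.* Let $m'=\lceil2m_*\rceil$. The sets $\{|q|>t\}$ with $\deg q\le m'$ have VC dimension $O(N_{m'})$, which is $o(n)$ by (2). Let $\mathcal E$ be the event that their empirical and true probabilities differ by at most $1/4$ uniformly. The Vapnik–Chervonenkis inequality gives $\Pr(\mathcal E)\to1$.

On $\mathcal E$, inequality (11) with a small constant $\eta$ gives $\|f\|_n\ge c^{m'}[q_{m'}(f)]$ for $f\in\mathcal H_{m'}$. For arbitrary $f$, (9) then gives $c^{m'}[q_m(f)]\le\|f\|_n+t_{m'}\|f\|$. We have $t_{m'}^2\le1/\Lambda$ for large $n$, and $m'+\ln M=o(\lambda)$. Hence
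$$\|f\|^2+(\Lambda/M)\|f\|_n^2\ge e^{(1-o(1))\lambda}[q_m(f)]^2.\tag{12}$$

*Step 2: the selected points.* Put $\eta=\lambda^{-a}$. Call $\gamma$ *norming* if $\max_{i\in\gamma}|q(x_i)|\ge\eta^m[q]$ whenever $\deg q\le m$. We bound the probability of failure by a sample compression argument [11].

For $S\subseteq\gamma$ of size $N_m$, let $q_S$ minimize $\max_{i\in S}|q(x_i)|$ subject to $[q]=1$. It is chosen using only the points of $S$. Take the $S$ with the largest absolute Vandermonde determinant, which is almost surely nonzero. By Cramer's rule, its Lagrange polynomials are bounded by $1$ at all points of $\gamma$.

If $\gamma$ is not norming, it follows that $|q_S|\le N_m\eta^m\le((d+1)\eta)^m$ at all points of $\gamma$. Independence, (11) and a union bound over $S$ show that this has probability at most
$$2^k(C\eta)^{k-N_m}\le2^k(C\eta)^{k/2}\le\lambda^{-ak/3}.$$

*Step 3: the determinant.* Suppose $\gamma$ is norming and $f\in\mathcal H_m$. The function $f-\Pi_\gamma f$ vanishes at the points of $\gamma$. Split it as $v_1+v_2$, with $v_1\in\mathcal H_m$ and $v_2\perp\mathcal H_m$. Then $\|v_2\|\le\|\Pi_\gamma f\|$, so $|v_1|=|v_2|\le t_m\|\Pi_\gamma f\|$ at those points. Therefore
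$$\|v_1\|\le\sqrt{m!}\,[q_m(v_1)]\le C\sqrt{m!}\,t_m\eta^{-m}\|\Pi_\gamma f\|\le(C/\eta)^m\|\Pi_\gamma f\|.$$
Since $\|f\|\le\|v_1\|+\|\Pi_\gamma f\|$, all singular values of $\Pi_\gamma:\mathcal H_m\to\Pi_\gamma\mathcal H_m$ are at least $(c\eta)^m$. The same holds for its adjoint, the projection back to $\mathcal H_m$. On $\Pi_\gamma\mathcal H_m$, the form $[q_m(\cdot)]^2$ thus has determinant at least
$$(c\eta)^{2mN_m}\prod_{|\alpha|\le m}\frac1{\alpha!}.$$

Now $\Delta_\gamma$ is the determinant on $V_\gamma$ of the left side of (12). All eigenvalues of that form are at least $1$, so restriction to $\Pi_\gamma\mathcal H_m$ can only reduce the determinant. The claim follows from (12), because $\ln\alpha!\le|\alpha|\ln\lambda$, $\sum_{|\alpha|\le m}|\alpha|=N_m\,md/(d+1)$ and $m=o(\lambda)$. ∎

### 3.1 Proof of Theorem 1

Let
$$T_k=\sum_{n_\gamma=k,\ \gamma\ne\nu}\frac{\pi(\gamma)}{\pi(\nu)}\mathrm{BF}_{\gamma\nu},$$
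so that $1/p(\mathcal M_\nu\mid\mathbf y)=1+\sum_kT_k$. For fixed $k$, the prior ratio is of order $(\pi_k/\pi_s)n^{s-k}$.

*Models of bounded size.* For later use, assume here only that $d\ge2$ or $s=0$, that $nb^2/\lambda\to\infty$, that (4) holds, and that $\pi_k/\pi_s\le\Lambda^{O(1)}$ for $k<s$.

For $k>s$, Lemmas 2 and 3 give $T_k=O_P\big((\pi_k/\pi_s)\Lambda^{(s-k)/2}Z\big)$. For $k<s$, they give $T_k\le\Lambda^{O(1)}e^{-cnb^2}$ w.h.p. Including the case $k=s$, we obtain
$$T_s=O_P(Z-1),\qquad T_k=o_P(Z)\quad\text{for each fixed }k\ne s.\tag{13}$$

*Large models.* Fix $k_0>s$. By Lemma 1(ii) and monotonicity in $\gamma$, with probability tending to one,
$$\Delta_\gamma\ge(c\Lambda/M)^{k_0}\ge\Lambda^{k_0/2}\quad\text{whenever }n_\gamma\ge k_0.\tag{14}$$
For such inputs, Lemma 5 bounds the conditional mean of $1_{\mathcal G}\sum_{k>k_0}T_k$ by $Cn^s\pi_s^{-1}\Lambda^{s+1-k_0/4}$. Since $\ln(1/\pi_s)=O(\lambda)$, a large enough fixed $k_0$ gives
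$$\sum_{k>k_0}T_k=o_P(1).\tag{15}$$

*Sufficiency.* If $s\ge1$, condition (3) forces $d\ge3$. It also gives $nb^2/\lambda\to\infty$ and $Z\to1$. If $s=0$, then $Z=1$. In both cases (13) and (15) prove consistency.

*Necessity of (4).* The supersets of $\nu$ of size $k$ have $D_\gamma=0$, and their total prior ratio is $\binom ks\pi_k/\pi_s$. By Lemma 2, $T_k\ge c(\pi_k/\pi_s)\Lambda^{(s-k)/2}$ w.h.p. Consistency forces this lower bound to tend to zero.

*Necessity of (3).* If (3) fails, we may relabel and pass to a subsequence on which $n^{1/2-1/d}|\beta_1|\le C$. For $i\in I=\{1,s+1,\dots,n\}$, let $\mathbb P_i$ be the law of the data when $x_i$ replaces $x_1$ in $f_0$.

Partition $\mathcal X$ into at most $n/4$ cubes of diameter $O(n^{-1/d})$. For any inputs and large $n$, pairing indices of $I$ within cubes yields at least $n/4$ disjoint pairs. The two mean vectors of a pair differ in Euclidean norm by at most $C\sqrt n\,|\beta_1|n^{-1/d}\le C$. Their Gaussian laws thus have total variation distance bounded away from one. So the two conditional error probabilities of any selection rule sum to at least $c$.

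It follows that the rule's error probability under $\mathbb P_i$, averaged over $i\in I$, is at least $c/4$. This proves the last assertion of the theorem. Now consider the rule that selects a model if its posterior probability exceeds $1/2$, and abstains otherwise. By exchangeability, it has the same error probability under every $\mathbb P_i$. Hence the posterior is inconsistent, whatever $(\pi_k)$ is. ∎

### 3.2 Proof of Theorem 2

For $\gamma\supseteq\nu$ we have $R_\gamma\le R_\nu$ and $|\mathbf Q_\gamma|\le|\mathbf I+\mathbf K/g|$. Summing (5) over these models shows that, for every nonconstant $\mathbf y$,
$$p(\mathcal M_\nu\mid\mathbf y)\le(1+\rho)^{-(n-s)}\,|\mathbf I+\mathbf K/g|^{1/2}.$$
With Lemma 4, this proves (a) and the first case of (b).

Now let the kernel be Gaussian and $n\ln(1+\rho)\le(1-\tau)\Psi$ for a fixed $\tau\in(0,1)$. Necessity of (3) was proved above. We have $n\rho\le2\Psi\le\lambda^{d+1}$ and $\pi_k/\pi_s\asymp(n\rho)^{k-s}$ for fixed $k$, so the prior conditions used in (13) hold. It remains to prove (15).

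Let $w_k=\binom nk\rho^k$. Let $\mathcal F$ be the intersection of $\mathcal E$ with the event (14), and put $e_k=\max_{n_\gamma=k}\mathbb E[\Delta_\gamma^{-1/2}1_{\mathcal F}]$. By Lemma 5,
$$\mathbb E\Big[1_{\mathcal F\cap\mathcal G}\sum_{k>k_0}T_k\Big]\le C\rho^{-s}\Lambda^{s+1}\sum_{k>k_0}w_ke_k.\tag{16}$$
The prefactor is at most a fixed power of $\Lambda$. Set $a=\tau/(8(d+1))$ and $k_1=\Psi\lambda^{-a/6}$, and take $k_0\ge2(d+1)$.

*The range $k\ge k_1$.* Apply Lemma 6 with $m=\lfloor m_*\rfloor$. Here $N_m\lambda/(d+1)\sim2\Psi$, so $k_1\ge2N_m$ for large $n$. The determinant bound reads $\ln\Delta_\gamma\ge2(1-\tau/4-o(1))\Psi$. Hence
$$e_k\le e^{-(1-\tau/2)\Psi}+\lambda^{-ak/3}.$$
Moreover $\sum_kw_k\le e^{(1-\tau)\Psi}$, and $w_k\le(en\rho/k)^k\le(2e\lambda^{a/6})^k$ in this range. Therefore
$$\sum_{k\ge k_1}w_ke_k\le e^{-\tau\Psi/2}+2^{1-k_1}.$$
This is smaller than every negative power of $\Lambda$, because $k_1/\lambda\to\infty$.

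*The range $k_0<k<k_1$.* Apply Lemma 6 with $a'=3(d+2)$ in place of $a$. Take the largest integer $m$ with $2N_m\le k$ and $m\le m_*/(4a'+2)$. The determinant bound gives $\ln\Delta_\gamma\ge N_m\lambda/3$. Since $N_{m+1}\le(d+1)N_m$ and $m_*^d\asymp\Psi/\lambda$,
$$N_m\lambda\ge c\lambda\min(k,m_*^d)\ge ck\lambda^{a/6}.$$
Thus on $\mathcal F$ we have $\Delta_\gamma^{-1/4}\le\lambda^{-(d+2)k}$, outside an event of probability at most $\lambda^{-(d+2)k}$. Bounding the other factor $\Delta_\gamma^{-1/4}$ by (14) gives
$$e_k\le2\Lambda^{-k_0/8}\lambda^{-(d+2)k}.$$
As $w_k\le\lambda^{(d+1)k}$, this range contributes at most $\Lambda^{-k_0/8}$.

For a large enough fixed $k_0$, the right side of (16) tends to zero. This proves (15), and consistency under (3) follows from (13). ∎

### 3.3 Proof of Theorem 3

The proofs of (13) and (15) did not use (3), so models of size other than $s$ have total posterior odds $o_P(Z)$ against $\mathcal M_\nu$.

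Consider the models of size $s$ that violate the distance requirement. By Lemma 3(ii), they satisfy $D_\gamma\ge c\min(A_n,\sqrt n\,b)\to\infty$. Split $e^{-cD_\gamma^2}$ in Lemma 2 into two equal factors. One tends to zero uniformly, and the other sums to $O_P(Z)$ by Lemma 3(i). These models therefore also have total odds $o_P(Z)$.

It remains to show that $1+T_s\ge cZ$ w.h.p. Since $r_j\to0$, the Lebesgue differentiation theorem shows that w.h.p. the ball of radius $r_j$ around $x_j$ has $P$-mass at least $cr_j^d$. Counting $x_j$ itself, the ball then contains at least $c(1+nr_j^d)$ inputs w.h.p. This is trivial when $nr_j^d$ is bounded, and follows from Chebyshev's inequality when it is large.

Choosing one input from each ball produces at least $cZ$ models of size $s$. Each has $D_\gamma\le C$, because $\|K(\cdot,x)-K(\cdot,z)\|\le C|x-z|$. By Lemma 2, each has odds at least $c$. ∎

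### 3.4 Proofs of Theorem 4 and the Corollary

The following bounds hold w.h.p., uniformly over models of bounded size. The least-squares fit $\hat f\in V_\gamma$ satisfies $cn\|\hat f\|^2\le\|\mathbf J\mathbf y\|^2\le Cn$ by Lemma 1(ii). Hence
$$0\le R_\gamma-\mathrm{RSS}_\gamma\le g\|\hat f\|^2\le C.$$
Also $\mathrm{RSS}_\gamma\asymp n$ by (7), and $\ln|\mathbf Q_\gamma|=n_\gamma\lambda+O(1)$. Substitution in (5) proves Theorem 4.

The conjugate prior has density $h(u,\sigma^2)/\sigma^2$ with $h$ bounded, continuous and positive. It multiplies each marginal likelihood by the posterior mean of $h$ under the noninformative prior. This mean is bounded above for all models.

Under $\mathcal M_\nu$, the posterior law of $\sigma^2$ is that of $R_\nu/\chi^2_{n-1}$. Given $\sigma$, the function $f\in V_\nu$ is Gaussian, with mean of norm $O_P(1)$ and covariance $O_P(\sigma^2/n)$ by Lemma 1(ii). Given both, $u$ is normal with mean $n^{-1}\sum_i(y_i-f(x_i))$ and variance $\sigma^2/n$.

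So the posterior of $(u,\ln\sigma^2)$ is tight, and the mean of $h$ under $\mathcal M_\nu$ is bounded below w.h.p. The total odds against $\mathcal M_\nu$ thus increase by at most a factor $O_P(1)$, which proves the Corollary. ∎

## 4 Conclusions

Consistency of the Silverman $g$-prior over all subsets of the sample depends on three things. The signal must distinguish a support vector from its neighbors, which is (3). The prior must not favor a few extra support vectors too strongly, which is (4). Finally, the prior weight of large models must not exceed their determinant penalty, and for the Gaussian kernel with a Bernoulli prior this balance changes at $\Psi$. A uniform prior on the model size meets both prior requirements and attains the optimal signal threshold.

As in [20], the true model has fixed size. Growing true models, kernels of finite smoothness and the critical case $n\ln(1+\rho)\sim\Psi$ are not covered here.
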